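# The Statistical Price of Efficient Causal Invariance Learning under Additive Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under additive interventions, the direct effects of $p$ covariates on an outcome can be learned without searching over subsets. We determine how much accuracy this saving costs. We consider well-conditioned linear sub-Gaussian models with an unconfounded outcome, and $n\gtrsim p$ observations from each of a fixed number of environments. Suppose that the children of the outcome receive interventions of constant strength, and that every subset regression violates risk invariance by at least a small constant times its squared bias. We prove three results about the worst-case error over such models. (i) Subset enumeration attains the minimax rate $(p/n)^{1/2}$. (ii) A convex program attains $(p/n)^{1/6}$, and $(p/n)^{1/4}$ when the interventions are uncorrelated across covariates. (iii) Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time estimator improves either rate in (ii) by a factor $p^{\zeta}$, for any $\zeta>0$ and any polynomial sample size. We also determine the dependence on the intervention strengths up to the same factor. The lower bound already holds for two Gaussian environments and an outcome with a single child.

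## 1 Introduction

Data from several environments can reveal the direct causes of an outcome, because its causal equation stays fixed while other associations change. The original way to exploit this is to regress on every subset of covariates and check each fit for invariance (Peters et al., 2016). For additive interventions, Wang, Hu, Bühlmann and Guo (2024) replace this search by a nonconvex program, NegDRO, which gradient descent solves efficiently. We ask how far the statistical guarantees of such a method can be improved without giving up polynomial running time.

**Example 1.** Let $W,\xi_Y,\xi$ be independent standard normal variables, and put $Y=W+\xi_Y$ and $U=sW+\xi$ for a small $s$. This law is generated by the graph $Y\to W\to U$, in which $U$ has no effect on $Y$. It is also generated by the graph $U\to Y\to W\leftarrow U$, in which the effect is $s/(1+s^2)$. An intervention on the child $W$ alone separates the two explanations. We will see that a weak simultaneous intervention on $U$ can mask almost all of this evidence.

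With many covariates like $U$, one must decide which are causes and which are effects. Further interventions may settle every decision, but only through the solution of a hard combinatorial problem. An efficient method is then left with the faint evidence that survives the masking.

### 1.1 Problem Formulations and Gaps

Write $\epsilon=\sqrt{p/n}$. The error bound of Wang et al. (2024, Section 4.2) has statistical term $(\epsilon/\lambda)^{1/2}$ and requires $n\gtrsim p/\lambda^2$, where $\lambda$ measures heterogeneity in the least perturbed direction. They ask whether $n^{-1/4}$ can be improved to $n^{-1/2}$. In their Section 5 they show that, for an unconfounded outcome, interventions on its children suffice for identification.

For fixed $\lambda>0$, the moment equations of Causal Dantzig already give root-$n$ estimation (Rothenhäusler et al., 2019). However, one weakly perturbed covariate makes $\lambda$ small, even when the children are strongly perturbed. Enumeration need not suffer from this, since it requires heterogeneity only along the biases of the subset regressions. This leaves two questions.

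- *(Q1)* **Statistical limit:** What accuracy is possible when $\lambda$ is small and computation is unrestricted?
- *(Q2)* **Computational limit:** How much of that accuracy is available in polynomial time?

### 1.2 Results and Contributions

Let $\nu$ be the strength of the interventions on the children, and let $\kappa$ be the margin by which biased subset regressions violate risk invariance. Section 2 defines these parameters and the regularity assumptions, which include an unconfounded outcome. Put

$$
r_q=\min\Big\{1,\ \frac{\epsilon}{\lambda},\ \Big(\frac{\epsilon}{\nu}\Big)^{1/q}\Big\},\tag{1}
$$

with $q=3$ for general interventions and $q=2$ for uncorrelated ones. Our contributions are as follows.

1. Enumeration has error $O(\epsilon/\kappa)$ once $n\gtrsim p$, whatever the values of $\lambda$ and $\nu$ (Theorem 1).
2. A convex program has error $O(r_q)$ (Theorem 2).
3. Our main result is that, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time estimator guarantees error $p^{-\zeta}r_q$ at any polynomial sample size. This holds even when $\kappa$ is a small absolute constant (Theorem 3).

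For $\lambda=0$, constant $\nu$ and small constant $\kappa$, the worst-case rates are as follows. The first two entries of the last column are optimal in the conditional sense of item 3. The last row uses Proposition 1.

| Model | Minimax rate | Polynomial-time rate |
|---|---|---|
| General additive interventions | $(p/n)^{1/2}$ | $(p/n)^{1/6}$ |
| Uncorrelated interventions | $(p/n)^{1/2}$ | $(p/n)^{1/4}$ |
| Uncorrelated interventions and uncorrelated noise | $(p/n)^{1/2}$ | $(p/n)^{1/2}$ |

### 1.3 Related Literature

**Hardness of invariance learning.** The closest work is Gu et al. (2025). They prove that finding an invariant set is NP-hard and deduce that efficient estimators can converge arbitrarily slowly. They do not impose additive interventions, and they discuss that structure as a way around the barrier. Zhou et al. (2026) obtain a gap for invariant subspace recovery from an assumed sparse-recovery primitive. Our lower bound holds inside the additive model, where efficient estimators do converge at a polynomial rate, and it identifies that rate. Search-based estimators are developed by Fan et al. (2024) and Zhang et al. (2026).

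**Efficient estimators.** Our convex program uses the gradient invariance of Rothenhäusler et al. (2019). Choosing the best predictor among gradient-invariant models appears at the population level in Shen et al. (2023, Appendix I.2). The powers $1/3$ and $1/2$ in (1) are those of the discrepancy principle under source conditions (Engl et al., 1996). The upper bounds serve here to show that Theorem 3 is tight.

**Statistical gaps from worst-case hardness.** Zhang et al. (2014) derive a gap for sparse regression from $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Blanc et al. (2025) obtain trade-offs in PAC learning from concept classes whose samples leak a witness, and our samples leak a witness in a similar sense. We use the probabilistically checkable proofs (PCPs) of Paradise (2021), which improve on Dinur et al. (2019) and confirm a hypothesis used by Friggstad et al. (2019) for stable clustering. Hiding one instance among many is the standard direct-product technique, going back to Yao (1982).

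### 1.4 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The coordinate vectors are $e_j$, and $P_D$ is the projection onto the coordinates in $D$. Division by zero in (1) gives $+\infty$. The constants $c,C$, and those hidden in $\lesssim$, may depend only on the number of environments and on the constant $L$ in Condition 1.

### 1.5 Organization

Section 2 defines the model. Section 3 gives the upper bounds, and Section 4 gives the lower bound with a proof sketch. Complete proofs are in the appendices.

## 2 Additive Interventions and Heterogeneity Conditions

Fix a set $\mathcal E$ of at least two environments. From each we observe $n\ge p$ independent copies of $V^e=(Y^e,X^e)\in\mathbb R^{1+p}$. As in Wang et al. (2024),

$$
V^e=BV^e+\eta+\begin{pmatrix}0\\ \delta^e\end{pmatrix},\qquad
B=\begin{pmatrix}0&\beta^{*\top}\\ B_{YX}&B_{XX}\end{pmatrix},\qquad
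\mathbb E[\eta\,\delta^{e\top}]=0.\tag{2}
$$

The graph of $B$ is acyclic, and the law of $\eta=(\eta_Y,\eta_X)$ does not depend on $e$. The target is $\beta^*$, and $D=\operatorname{supp}(B_{YX})$ is the set of children of $Y$. As in their treatment of limited interventions, the outcome is unconfounded: $\mathbb E[\eta_Y\eta_X]=0$. Write $T=(I-B)^{-1}$.

**Condition 1 (Regularity).** We have $\|B\|,\|T\|\le L$ and $\mathbb E[\eta\eta^\top]\succeq I/L$. The vectors $\eta$ and $\delta^e$ have sub-Gaussian norm at most $L$.

Throughout, $L$ is fixed and exceeds a sufficiently large absolute constant.

**Condition 2 (Intervention strength).** For some probability vector $w$ on $\mathcal E$,

$$
\Delta(w):=\sum_{e\in\mathcal E}\Big(w_e-\frac1{|\mathcal E|}\Big)\mathbb E[\delta^e\delta^{e\top}]\succeq\lambda I+\nu P_D .
$$

Here $\lambda,\nu\in[0,1]$. The case $\nu=0<\lambda$ is the main identification condition of Wang et al., up to a constant factor in $\lambda$. Their condition for limited interventions implies Condition 2 with $\lambda=0$ and some $\nu>0$.

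Let $R_e(b)=\mathbb E[(Y^e-b^\top X^e)^2]$, and let $\bar R$ be the average of these risks. For $S\subseteq\{1,\dots,p\}$, let $b_S$ minimize $\bar R$ among vectors supported on $S$.

**Condition 3 (Subset margin).** For every $S$,

$$
\max_e R_e(b_S)-\bar R(b_S)\ge\kappa\,\|b_S-\beta^*\|^2 .
$$

Here $\kappa\in[0,1]$, and the condition is vacuous for $\kappa=0$. It quantifies the success of the enumeration procedure in Wang et al. (2024, Section 2.2), which fits every subset on pooled data and compares the risks.

We consider three nested classes.

- $\mathcal P_3(\lambda,\nu,\kappa)$ contains all models satisfying Conditions 1–3.
- $\mathcal P_2(\lambda,\nu,\kappa)$ also requires *uncorrelated interventions*: each $\mathbb E[\delta^e\delta^{e\top}]$ is diagonal.
- $\mathcal P_1(\lambda,\nu,\kappa)$ further requires *uncorrelated noise*: $\mathbb E[\eta\eta^\top]$ is diagonal.

## 3 Causal Invariance Learning with and without Enumeration

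Both estimators use the gradient discrepancy

$$
\Psi(b)=\tfrac12\max_e\|\nabla R_e(b)-\nabla\bar R(b)\|.
$$

Hats denote empirical versions, and $\widehat R$ is the empirical version of $\bar R$.

### 3.1 Subset Enumeration

Let $\hat S$ minimize $\widehat\Psi(\hat b_S)$ over all $2^p$ subsets.

**Theorem 1.** Suppose that $\kappa>0$ and $n\ge Cp$. For every model in $\mathcal P_3(\lambda,\nu,\kappa)$, with probability at least $1-2|\mathcal E|e^{-p}$,

$$
\|\hat b_{\hat S}-\beta^*\|\lesssim\epsilon/\kappa .
$$

For constant $\kappa$ this is the minimax rate of all three classes. Indeed, take $B_{YX}=0$, $B_{XX}=0$ and $\eta\sim N(0,I)$, and intervene in one environment with $\delta\sim N(0,2I)$. This model belongs to $\mathcal P_1(\lambda,\nu,\kappa)$ whenever $\|\beta^*\|\le1$. It is an ordinary Gaussian regression, for which the lower bound $c\epsilon$ is classical.

### 3.2 A Convex Program

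For a sufficiently large constant $C_0$, consider

$$
\min_b\ \widehat R(b)\qquad\text{subject to}\qquad\widehat\Psi(b)\le C_0\epsilon,\quad\|b\|\le2L.\tag{3}
$$

Let $\hat b$ be any feasible point whose objective is within $\epsilon^2$ of the minimum.

**Theorem 2.** Let $q\in\{2,3\}$. For every model in $\mathcal P_q(\lambda,\nu,0)$, with probability at least $1-2|\mathcal E|e^{-p}$, such a point can be found in polynomial time and satisfies

$$
\|\hat b-\beta^*\|\lesssim r_q .
$$

The program requires no knowledge of $w,D,\lambda,\nu$ or $q$. It also makes no use of the subset margin. We show next that, in the worst case, an efficient estimator can gain almost nothing from that margin.

## 4 The Limits of Efficient Causal Invariance Learning

### 4.1 The Lower Bound

An estimator is *polynomial-time* if it is computed by randomized Boolean circuits of size polynomial in $p$, from observations stored in fixed-point form with polynomially many bits. For polynomial $n$, this covers all randomized polynomial-time algorithms. Theorems 1 and 2 are unaffected by such rounding, since they use only second moments that are accurate to $O(\epsilon)$.

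**Theorem 3.** There is an absolute constant $\kappa_0>0$ with the following property. Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Let $q\in\{2,3\}$ and $\zeta>0$. Let $n,\lambda,\nu$ be any functions of $p$ with $p\le n\le p^{O(1)}$ and $\lambda,\nu\in[0,1]$. Then every polynomial-time estimator $\hat b$ satisfies

$$
\liminf_{p\to\infty}\ \inf_{P\in\mathcal P_q(\lambda,\nu,\kappa_0)}P\big(\|\hat b-\beta^*\|\le p^{-\zeta}r_q\big)=0 .
$$

The infimum may be restricted to centered Gaussian models in which $Y$ has exactly one child, only one environment is intervened on, and the intervention covariance in that environment is positive definite. For $q=3$, the coordinates of $\eta$ may also be taken independent.

The hard models thus satisfy both identification conditions of Wang et al. (2024). We record two consequences.

**Dependence on $\lambda$.** Take $\nu=0$, so that $r_q=\min\{1,\epsilon/\lambda\}$. An efficient estimator can improve the NegDRO term $(\epsilon/\lambda)^{1/2}$ to its square, and essentially no further. On these classes the requirement $n\gtrsim p/\lambda^2$ has a computational origin, since enumeration needs only $n\gtrsim p$.

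**Dependence on $n$.** Take $\lambda=0$ and $\nu=1$. To reach an inverse-polynomial accuracy $\gamma$, enumeration needs about $p/\gamma^2$ observations. Up to factors $p^{\zeta}$, polynomial-time estimators need $p/\gamma^6$, or $p/\gamma^4$ under uncorrelated interventions.

These statements concern uniform guarantees. The hard models change with $n$ and $p$, and no faithfulness assumption is imposed on them. On a fixed model with $\lambda>0$, Theorem 2 gives the rate $n^{-1/2}$.

### 4.2 A Regime without a Gap

The hard models have correlated interventions when $q=3$ and confounding among the covariates when $q=2$. For constant $\nu$, one of these two features is necessary.

**Proposition 1.** Suppose that $\nu>0$ is known and $n\ge Cp/\nu^2$. There is a polynomial-time estimator whose error on $\mathcal P_1(\lambda,\nu,0)$ is at most $C\epsilon/\nu$, with probability at least $1-2|\mathcal E|e^{-p}$.

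### 4.3 Proof Sketch of Theorem 3

**Step 1: Encoding a formula.** We turn a uniquely satisfiable formula into a linear system $Mx=y$ with one binary solution. Every other binary vector has a residual proportional to its distance from that solution.

**Step 2: Building a causal model.** We use $k$ covariates like $U$ in Example 1. The $j$th is a cause of $Y$ if $x_j=1$ and a descendant otherwise. The total effect size is of order $s$. Strong interventions on further covariates reveal $(M,y)$ and create a constant subset margin. A weak intervention of variance $t\asymp\lambda+\nu s^{q-1}$ masks the descendants. Given $(M,y)$, the covariance then depends on $x$ only through a term of size $ts$. The equation $ts=\epsilon$ produces the rate (1).

**Step 3: Spreading the leakage.** At this scale the data can still carry about $p$ bits of information on $x$, which a reduction cannot supply. We therefore combine nearly $p$ small formulas, so that the leakage about each one is negligible. The solutions of all but one are built into the circuit. An estimator that beats (1) then solves the remaining formula.

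## 5 Conclusion

Additive interventions on the children of an unconfounded outcome make causal invariance learning tractable, but at a cost in the convergence rate. Assuming $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, we have determined this cost jointly in $n,p,\lambda$ and $\nu$, up to an arbitrarily small power of $p$. Whether that last factor can be removed remains open.

## Appendix A: Proofs of Main Results

### A.1 Preparation

Let $\Omega_e=\mathbb E[V^eV^{e\top}]$ and $\Sigma_e=\mathbb E[X^eX^{e\top}]$, with averages $\bar\Omega$ and $\bar\Sigma$. By Condition 1, their eigenvalues lie in $[c,C]$.

Let $G$ be the $X$-by-$X$ block of $T$. Substituting the equation for $Y^e$ into that for $X^e$ gives

$$
X^e=G(B_{YX}\eta_Y+\eta_X+\delta^e),\qquad G^{-1}=I-B_{XX}-B_{YX}\beta^{*\top}.
$$

In particular, $\|G\|,\|G^{-1}\|\le C$. Put $\sigma^2=\mathbb E[\eta_Y^2]$, $v=\sigma^2GB_{YX}$ and $u=b-\beta^*$. Then $\mathbb E[X^e\eta_Y]=v$ in every environment. This gives the risk expansion used by Wang et al. (2024), together with two consequences:

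$$
\begin{gathered}
R_e(b)=\sigma^2-2v^\top u+u^\top\Sigma_eu,\qquad
\Psi(b)=\max_e\|(\Sigma_e-\bar\Sigma)u\|,\\
\sum_ew_e(\Sigma_e-\bar\Sigma)=G\Delta(w)G^\top .
\end{gathered}\tag{4}
$$

The vector $v$ is supported on the descendants of $Y$. By acyclicity it vanishes on $S^*=\operatorname{supp}(\beta^*)$, so $b_{S^*}=\beta^*$.

By sub-Gaussian covariance estimation (Vershynin, 2018, Section 4.7) and a union bound, the event

$$
\max_e\|\widehat\Omega_e-\Omega_e\|\le C\epsilon\tag{5}
$$

has probability at least $1-2|\mathcal E|e^{-p}$. All upper bounds are proved on this event.

### A.2 Proof of Theorem 1

The bound (5) passes to all submatrices. Hence, for $n\ge Cp$, we have $\|b_S\|\le C$ and $\|\hat b_S-b_S\|\lesssim\epsilon$ simultaneously for all $S$. It follows that $|\widehat\Psi(\hat b_S)-\Psi(b_S)|\lesssim\epsilon$ for all $S$.

Since $\Psi(b_{S^*})=0$, the selected set satisfies $\Psi(b_{\hat S})\lesssim\epsilon$. For $u=b_{\hat S}-\beta^*$, Condition 3 and (4) give

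$$
\kappa\|u\|^2\le\max_eu^\top(\Sigma_e-\bar\Sigma)u\le\|u\|\,\Psi(b_{\hat S})\lesssim\epsilon\|u\|.
$$

The triangle inequality and $\kappa\le1$ finish the proof. ∎

### A.3 Proof of Theorem 2

On (5), we have $|\widehat\Psi(b)-\Psi(b)|\lesssim\epsilon$ whenever $\|b\|\le2L$. For large $C_0$, the feasible set of (3) therefore contains the ball of radius $\epsilon$ around $\beta^*$. The ellipsoid method then finds $\hat b$ in polynomial time.

Put $u=\hat b-\beta^*$ and $z=G^\top u$. Feasibility and (4) give

$$
\|u\|\le3L,\qquad\|\Delta(w)z\|\lesssim\epsilon.\tag{6}
$$

In particular, $\|u\|\lesssim\min\{1,\epsilon/\lambda\}$.

Next, $\widehat R(\hat b)\le\widehat R(\beta^*)+\epsilon^2$, and the gradient of $\widehat R-\bar R$ is $O(\epsilon)$ on the ball of radius $2L$. Thus

$$
c\|u\|^2\le2|v^\top u|+C\epsilon\|u\|+\epsilon^2 .
$$

Since $|v^\top u|=\sigma^2|B_{YX}^\top z|\lesssim\|P_Dz\|$, either $\|u\|\lesssim\epsilon\le r_q$ or $\|u\|^2\lesssim\|P_Dz\|$. Suppose the latter.

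For $q=3$, Condition 2 and (6) give $\nu\|P_Dz\|^2\le z^\top\Delta(w)z\lesssim\epsilon\|u\|$. Hence $\|u\|^3\lesssim\epsilon/\nu$.

For $q=2$, the matrix $\Delta(w)$ is diagonal, so $\nu\|P_Dz\|\le\|\Delta(w)z\|\lesssim\epsilon$. Hence $\|u\|^2\lesssim\epsilon/\nu$. ∎

### A.4 Proof of Theorem 3

Call $x\in\{0,1\}^k$ *balanced* if it has exactly $k/2$ ones. Call a rational system $(M,y)$ *$\mu$-rigid with solution $x$* if $\|M\|\le1$, the vector $x$ is balanced, $Mx=y$, and

$$
\|M(x'-x)\|\ge\mu\|x'-x\|\qquad\text{for all }x'\in\{0,1\}^k .
$$

The next two lemmas are proved in Appendix B.

**Lemma 1 (Rigid systems).** There are a rational absolute constant $\mu\in(0,1)$ and a polynomial-time map from CNF formulas $\varphi$ of bit length $N$ to systems $(M_\varphi,y_\varphi)$ with the following properties. The dimensions $m_0\times k_0$ depend only on $N$, and $k_0\ge N$.

(a) If $\varphi$ has exactly one satisfying assignment, the system is $\mu$-rigid with some solution $x_\varphi$.

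(b) If $\varphi$ is unsatisfiable, then $\|M_\varphi x'-y_\varphi\|^2\ge\mu^2k_0$ for every binary $x'$.

**Lemma 2 (Causal embedding).** Let $q\in\{2,3\}$, let $(M,y)$ be a $\mu$-rigid $m\times k$ system with solution $x$, and let $p=k+m+2$. Let $\lambda,\nu,s,\tau\in(0,1]$ be rational, with $\tau\sqrt k\le s$ and $s^2\le\mu/2$. Put

$$
t=162(\lambda+\nu s^{q-1}),\qquad\rho=(1+\tau^2k/2)^{-1}.
$$

For an absolute constant $c_1>0$, there is a model in $\mathcal P_q(\lambda,\nu,c_1\mu^2)$ that has the additional properties listed in Theorem 3 and satisfies the following.

(a) The vector $\beta^*$ equals $\rho\tau x$ on a fixed set of $k$ coordinates and vanishes elsewhere.

(b) The last environment has law $N(0,\Omega_0+\Gamma+\Lambda(x))$, and all others have law $N(0,\Omega_0)$. Here $\Omega_0\succeq I/9$, $\Gamma\succeq0$, and $\Lambda(x')\succeq0$ is defined for every balanced $x'$. These rational matrices are computable in polynomial time from $M,y,\lambda,\nu,s,\tau$ and $x'$.

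(c) For every balanced $x'$, we have $\|\Lambda(x)-\Lambda(x')\|_F\le6t\tau\|x-x'\|$.

Set $\kappa_0=c_1\mu^2$ and suppose that the theorem fails. Then there is $\theta>0$ such that, for all large $p$, the estimator has error at most $p^{-\zeta}r_q$ with probability at least $\theta$ on every model in question. We construct polynomial-size circuits that accept all uniquely satisfiable formulas and reject all unsatisfiable ones. By Valiant and Vazirani (1986) and Adleman (1978), such circuits imply $\mathsf{NP}\subseteq\mathsf{P/poly}$.

**Step 1: Parameters.** Raise $\lambda$ and $\nu$ to at least $\epsilon$, and then round them up to powers of two. This shrinks the class and decreases $r_q$ by a factor of at most two. Write $r$ for the new value, so that the assumed error is at most $2p^{-\zeta}r$.

Fix an integer $a_0\ge2/\zeta$. Given $N$, set

$$
p=(k_0+m_0+2)^{a_0},\qquad J=(k_0+m_0+2)^{a_0-1}\ge p^{1-\zeta/2},\qquad k=Jk_0 .
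$$

Choose powers of two $s$ and $\tau$ with

$$
\tfrac12p^{-\zeta/2}r<s\le p^{-\zeta/2}r,\qquad\tfrac12s<\tau\sqrt k\le s .
$$

Since $r\ge\epsilon$, all these numbers have $O(\log p)$ bits. For large $N$ we have $s^2\le\mu/2$. Moreover, (1) gives

$$
ts=162(\lambda s+\nu s^q)\le324\,p^{-\zeta/2}\epsilon.\tag{7}
$$

**Step 2: The estimator solves a random block.** Let $\mathcal D$ be any distribution on uniquely satisfiable formulas of length $N$. Draw $\varphi_1,\dots,\varphi_J$ independently from $\mathcal D$. Combine their systems block-diagonally, and add zero rows until there are $p-k-2$ rows. The resulting system is $\mu$-rigid with solution $x=(x_{\varphi_1},\dots,x_{\varphi_J})$.

Run the estimator on data from the model of Lemma 2. Threshold its $k$ distinguished coordinates at $\rho\tau/2$ to obtain a binary vector $\hat x$. Since $\rho\ge1/2$, each wrong coordinate contributes at least $\tau^2/16$ to the squared error. Also, $\tau^2k\ge p^{-\zeta}r^2/16$. With probability at least $\theta$, therefore,

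$$
\|\hat x-x\|^2\le1024\,p^{-\zeta}k .
$$

Draw $i$ uniformly from $\{1,\dots,J\}$, let $\hat x^{(i)}$ be the $i$th block of $\hat x$, and accept if

$$
\|M_{\varphi_i}\hat x^{(i)}-y_{\varphi_i}\|^2<\mu^2k_0.\tag{8}
$$

Because $\|M_{\varphi_i}\|\le1$, this holds whenever block $i$ has fewer than $\mu^2k_0$ errors. By Markov's inequality, the acceptance probability is at least $\theta(1-1024p^{-\zeta}/\mu^2)$.

**Step 3: The solution of that block is not needed.** Obtain $x'$ from $x$ by replacing block $i$ with a fixed balanced vector. Generate the last environment from $N(0,\Omega_0+\Gamma+\Lambda(x'))$ instead, keeping $\Gamma$ unchanged.

For $\Omega,\Omega'\succeq I/9$ and $E=\Omega-\Omega'$, the two Kullback–Leibler divergences between $N(0,\Omega)$ and $N(0,\Omega')$ sum to

$$
\tfrac12\operatorname{tr}(\Omega^{-1}E\,\Omega'^{-1}E)\le\tfrac{81}2\|E\|_F^2 .
$$

Apply Pinsker's inequality, Lemma 2(c) and (7). Conditionally on $i$ and the formulas, the law of the entire sample changes in total variation by at most

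$$
\tfrac92\sqrt n\cdot6t\tau\sqrt{k_0}\ \le\ 27\,ts\sqrt{n/J}\ \lesssim\ p^{-\zeta/2}\sqrt{p/J}\ \le\ p^{-\zeta/4}.
$$

A polynomial-size randomized circuit can generate the rounded version of the modified sample with total variation error $o(1)$. It computes standard normal variables and a matrix square root to polynomially many more digits than are retained. Each coordinate has a bounded density, so the retained digits are correct except with exponentially small probability.

For large $N$, uniformly in $\mathcal D$, the modified experiment thus accepts with probability at least $\theta/2$. It uses $\varphi_i$ but not $x_{\varphi_i}$.

**Step 4: Covering all formulas.** By averaging, we can fix $i$, the other formulas with their solutions, and all random bits, while keeping the acceptance probability at least $\theta/2$. This gives a deterministic circuit with input $\varphi_i$. Its size is bounded by a polynomial in $N$ that does not depend on $\mathcal D$. By (8) and Lemma 1(b), it rejects every unsatisfiable formula.

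Apply this construction repeatedly, each time taking $\mathcal D$ uniform on the uniquely satisfiable formulas not yet accepted. There are at most $2^N$ formulas, so $O(N/\theta)$ rounds cover them all. The disjunction of the resulting circuits is the required circuit. ∎

### A.5 Proof of Proposition 1

We use joint diagonalization, as in Rothenhäusler et al. (2015), but avoid estimating individual eigenvectors.

In $\mathcal P_1$ we have $\Omega_e=T\Theta_eT^\top$ with $\Theta_e$ diagonal. Let $\bar\Theta$ be the average of the $\Theta_e$. The matrix $O=\bar\Omega^{-1/2}T\bar\Theta^{1/2}$ is orthogonal, and

$$
H_e:=\bar\Omega^{-1/2}\Omega_e\bar\Omega^{-1/2}-I=O(\Theta_e\bar\Theta^{-1}-I)O^\top .
$$

Stack these matrices vertically into $H$. Then $(H^\top H)^{1/2}=O\operatorname{diag}(\omega_j)O^\top$ with $\omega_Y=0$. For $j\in D$, Condition 2 gives $\max_e(\Theta_e-\bar\Theta)_{jj}\ge\nu$. Hence $\omega_j\ge c_2\nu$ for a known constant $c_2$.

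Let $\phi(\omega)=(1-\omega^2/(c_2\nu)^2)_+^3$, and define

$$
z=\bar\Omega^{-1/2}\,\phi\big((H^\top H)^{1/2}\big)\,\bar\Omega^{-1/2}e_Y
=T^{-\top}\bar\Theta^{-1}\operatorname{diag}(\phi(\omega_j))\,T^{-1}e_Y .
$$

The vector $T^{-1}e_Y$ is supported on $\{Y\}\cup D$, and the filter removes the coordinates in $D$. Therefore $z=(1,-\beta^*)/\sigma^2$.

Let $\hat z$ be the plug-in version. On (5), the errors in $\bar\Omega^{-1/2}$ and $H$ are $O(\epsilon)$. For symmetric $Q,Q'$, Fourier inversion and the bound $\|e^{i\xi Q}-e^{i\xi Q'}\|\le|\xi|\|Q-Q'\|$ give

$$
\|\phi(Q)-\phi(Q')\|\lesssim\|Q-Q'\|/\nu,
$$

since the Fourier transform of $(1-\omega^2)_+^3$ is $O(|\xi|^{-4})$. Apply this to $Q=\begin{pmatrix}0&H^\top\\H&0\end{pmatrix}$ and its empirical version. As $\phi$ is even, the upper-left block of $\phi(Q)$ is $\phi((H^\top H)^{1/2})$. Thus $\|\hat z-z\|\lesssim\epsilon/\nu$.

For $n\ge Cp/\nu^2$, the coordinate $\hat z_Y$ is bounded away from zero. The estimator $\hat b=-\hat z_X/\hat z_Y$ then has the stated error. ∎

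## Appendix B: Proofs of Technical Lemmas

### B.1 Proof of Lemma 1

We use the theorem of Paradise (2021) that every NP relation has a smooth and strong canonical PCP with logarithmic randomness and constantly many queries. Listing the verifier's tests gives the following form.

**Fact.** There are constants $d\in\mathbb N$ and $\alpha>0$, and a polynomial-time algorithm that maps a CNF formula $\varphi$ to $K$ tests on a string $\pi\in\{0,1\}^\ell$. Each test is a Boolean function of at most $d$ positions, and:

1. Every position is read by the same number of tests, and hence by at most $dK/\ell$ of them.
2. The strings passing all tests are in bijection with the satisfying assignments of $\varphi$.
3. A string at relative Hamming distance $\vartheta$ from the set of such strings fails at least $\alpha\vartheta K$ tests. If that set is empty, we take $\vartheta=1$.

By giving the verifier unused random bits, we may assume that $K\ge N$ depends only on $N$. By repeating positions, we may assume that each test has exactly $d$ arguments.

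**Step 1: The system.** For test $i$, introduce binary variables $z_{i\sigma}$ for $\sigma\in\{0,1\}^d$, and copies $c_{i1},\dots,c_{id}$ of its arguments. Impose the local equations

$$
\sum_\sigma z_{i\sigma}=1,\qquad
\sum_{\sigma\text{ accepted by test }i}z_{i\sigma}=1,\qquad
c_{ij}=\sum_\sigma\sigma_jz_{i\sigma}\quad(1\le j\le d).
$$

Give each of these variables a partner, with the local equation that the two sum to one. Then $k_0=2(2^d+d)K$, and every binary solution is balanced. Finally, impose the consistency equations that each copy equals the average of all copies of the same position.

Call this system $(M_0,y_0)$. Its local part is block-diagonal with bounded blocks, and its consistency part is an orthogonal projection on the copies. Thus $\|M_0\|$ is bounded by an absolute integer $C_1$. Set $(M_\varphi,y_\varphi)=(M_0,y_0)/C_1$.

**Step 2: Decoding.** Fix a binary $x'$ and put $\varrho=\|M_0x'-y_0\|^2$. Define $\pi'$ by majority vote among the copies of each position. Call a test *bad* if one of its local equations fails or one of its copies disagrees with $\pi'$.

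A failed local equation contributes at least one to $\varrho$. A position with $g$ copies, of which $h\le g/2$ disagree with $\pi'$, contributes $h(g-h)/g\ge h/2$. So there are at most $2\varrho$ bad tests. Every other test accepts $\pi'$, and its variables are determined by the bits of $\pi'$ that it reads.

**Step 3: Conclusion.** If $\varphi$ is unsatisfiable, property 3 gives $2\varrho\ge\alpha K$.

If $\varphi$ is uniquely satisfiable, exactly one string $\pi$ passes all tests. Let $x_\varphi$ be the corresponding solution. By property 3, the relative distance between $\pi'$ and $\pi$ is at most $2\varrho/(\alpha K)$. By property 1, at most $2d\varrho/\alpha$ tests read a position where they differ. Outside these tests and the bad ones, $x'$ agrees with $x_\varphi$. Hence

$$
\|x'-x_\varphi\|^2\le4(2^d+d)(1+d/\alpha)\,\varrho .
$$

Both claims follow for a small enough $\mu$. ∎

### B.2 Proof of Lemma 2

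Name the covariates $W$, $U_1,\dots,U_k$ and $Z_0,\dots,Z_m$. We regard vectors in $\mathbb R^k$, including the rows $M_i$ of $M$, as supported on the $U$-coordinates. We regard vectors in $\mathbb R^p$ as having $Y$-coordinate zero. Write $\bar x=\mathbf 1-x$ and $S=\operatorname{supp}(x)$. All constants in this proof are absolute.

**Step 1: The observational law.** Let $W$, $\xi_Y$, $\xi\in\mathbb R^k$ and $Z$ be independent standard normal, and put

$$
Y=W+\xi_Y,\qquad U=\tau W\mathbf 1+\xi .
$$

The covariance is $\Omega_0=FF^\top$, where $F=I+(e_Y+\tau\mathbf 1)e_W^\top$. Both $F$ and $F^{-1}$ have norm at most $1+\sqrt2$, so $I/9\preceq\Omega_0\preceq9I$. Define

$$
\beta=\rho\tau x,\qquad a=e_Y-\beta,\qquad g=e_W+\tau\bar x .
$$

Since $1-\rho\tau^2k/2=\rho$, the residual is $a^\top V=\rho W+\xi_Y-\rho\tau x^\top\xi$. Its covariances with the variables are

$$
\Omega_0a=(1+\rho)e_Y+\rho g.\tag{9}
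$$

In particular, $\beta$ is the regression of $Y$ on $(Z,U_S)$. Both constructions below use the causal order

$$
Z,\quad U_S,\quad Y,\quad W,\quad U_{S^c}.\tag{10}
$$

**Step 2: The strong interventions.** Define

$$
f_0=e_{Z_0}+e_W,\qquad f_i=e_{Z_i}+M_i+\rho\tau y_ie_Y\quad(1\le i\le m),\qquad
\Gamma=2\sum_{i=0}^mf_if_i^\top .
$$

These do not require knowledge of $x$. Since $\|y\|\le\sqrt k$, the matrix with columns $f_i$ has norm at most four. Since $Mx=y$, we have $a^\top f_i=0$ for all $i$.

In each case below, $\delta\sim N(0,\Delta)$ is independent of $\eta$ and acts only in the last environment. We will show that

$$
\Delta\succeq2\lambda I+2\nu e_We_W^\top.\tag{11}
$$

For $w$ the point mass on that environment, $\Delta(w)=(1-1/|\mathcal E|)\Delta\succeq\Delta/2$. So (11) gives Condition 2 once $D=\{W\}$.

**Step 3: The model for $q=3$.** Factor $\Omega_0=T\Theta T^\top$, with $T$ unit lower triangular in the order (10) and $\Theta$ diagonal. Put $B=I-T^{-1}$ and $\eta\sim N(0,\Theta)$. The diagonal entries of $\Theta$ are conditional variances and lie in $[1/9,9]$. Hence $\|T\|,\|T^{-1}\|\le9$.

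Each row of $B$ is the regression of a variable on its predecessors. Thus $\beta^*=\beta$. For $j\notin S$, the only parent of $U_j$ is $W$, with coefficient $\tau$. It follows that $Te_W=g$ and that only $W$ can be a child of $Y$. It is one, because its covariance with $\eta_Y$ is $\rho\neq0$.

Let $F_x$ be the $(1+p)\times p$ matrix with first row $\beta^\top$, followed by $I_p$. Define

$$
\Lambda(x)=4\nu e_We_W^\top+tF_xF_x^\top .
$$

Let $A$ be the $X$-by-$X$ block of $\Gamma+\Lambda(x)$, and take $\Delta=G^{-1}AG^{-\top}$. The intervention adds $F_xG\delta$ to $V$, and so adds $F_xAF_x^\top$ to its covariance. This equals $\Gamma+\Lambda(x)$, because both symmetric matrices annihilate $a$ and have the same $X$-by-$X$ block.

We have $GG^\top\preceq81I$ and $gg^\top\preceq2e_We_W^\top+2s^2I$. Therefore

$$
A\succeq4\nu e_We_W^\top+tI\succeq2\lambda GG^\top+2\nu gg^\top .
$$

As $Ge_W=g$, this is (11). Condition 1 holds because $t\le324$.

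Finally, $\|\beta\|$ is the same for all balanced vectors. Thus $\Lambda(x)$ depends on $x$ only through $t\rho\tau(xe_Y^\top+e_Yx^\top)$, which proves (c).

**Step 4: The model for $q=2$.** Put $h=\rho\tau e_Y+(1+2\nu/t)\tau e_W$. Since $2\nu s\le t$, we have $\sqrt k\|h\|\le3$. Define $T$ by its columns:

$$
Te_{Z_i}=f_i,\qquad Te_{U_j}=e_{U_j}+x_jh,\qquad
Te_Y=e_Y+\frac{\rho}{1+\rho}\,g,\qquad Te_W=g .
$$

The matrix $T-I$ has bounded norm and is strictly block lower triangular for the five groups in (10). So $(T-I)^5=0$, and $T^{-1}$ also has bounded norm. Put $B=I-T^{-1}$, which is acyclic, and $\eta\sim N(0,T^{-1}\Omega_0T^{-\top})$. We check three properties.

- *Causal effect.* Since $x^\top\bar x=0$, the vector $a$ is orthogonal to every column of $T$ except $Te_Y$, and $a^\top Te_Y=1$. So $a^\top$ is the $Y$-row of $T^{-1}$, and $\beta^*=\beta$.
- *Single child.* We have $T(e_Y-\frac\rho{1+\rho}e_W)=e_Y$. Hence $Be_Y=\frac\rho{1+\rho}e_W$ and $D=\{W\}$.
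- *Unconfounded outcome.* By (9), $\Omega_0a=(1+\rho)Te_Y$. Hence $\mathbb E[\eta\,\eta_Y]=T^{-1}\Omega_0a=(1+\rho)e_Y$.

Let $\Delta$ be diagonal, with entry $2$ on each $Z_i$, entry $t$ on each $U_j$, and entry $t+2\nu$ on $W$. Then (11) and Condition 1 hold. The added covariance is $\Gamma+\Lambda(x)$, where

$$
\Lambda(x)=(t+2\nu)gg^\top+t\sum_{j=1}^k(e_{U_j}+x_jh)(e_{U_j}+x_jh)^\top .
$$

The $U$-by-$W$ block of this matrix is

$$
(t+2\nu)\tau\bar x+(t+2\nu)\tau x=(t+2\nu)\tau\mathbf 1,
$$

which does not depend on $x$. This is the masking described in Example 1. Since also $\sum_jx_j^2=k/2$, the matrix $\Lambda(x)$ depends on $x$ only through

$$
(t+2\nu)\tau^2\bar x\bar x^\top+t\rho\tau(xe_Y^\top+e_Yx^\top).
$$

Replacing $x$ by $x'$ changes this in Frobenius norm by at most

$$
\big(2(t+2\nu)s+2t\big)\tau\|x-x'\|\le6t\tau\|x-x'\|.
$$

This proves (c). In both cases, (a) and (b) follow from the displayed formulas.

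**Step 5: The margin for observational regressions.** In either model, let $A$ be the $X$-by-$X$ block of $\Gamma+\Lambda(x)$, and write $\|u\|_A^2=u^\top Au$. Then $\|A\|\le C$ and $\|u\|_A^2\ge2\sum_i(f_i^\top u)^2$.

Fix any set $S'$ of covariates. Let $b^0$ be the regression of $Y$ on $X_{S'}$ under $\Omega_0$, and put $u^0=b^0-\beta$. We claim that

$$
\|u^0\|\le4\mu^{-1}\|u^0\|_A.\tag{12}
$$

If $W\in S'$, then $b^0=e_W$. So $\|u^0\|^2\le2$ and $f_0^\top u^0=1$, which gives (12).

Otherwise, let $x'$ indicate the $U$-coordinates in $S'$. The calculation of Step 1 gives $b^0=\rho'\tau x'$, where $\rho'=(1+\tau^2\|x'\|^2)^{-1}$. Thus

$$
u^0=\rho'\tau(x'-x)+(\rho'-\rho)\tau x .
$$

We have $|\rho'-\rho|\le\rho'\tau^2\sqrt k\|x'-x\|$, so the second term has norm at most $\rho'\tau s^2\|x'-x\|$. Rigidity and $s^2\le\mu/2$ now give

$$
\|Mu^0\|\ge\tfrac\mu2\rho'\tau\|x'-x\|,\qquad\|u^0\|\le2\rho'\tau\|x'-x\|.
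$$

Since $u^0$ is supported on the $U$-coordinates, $\|u^0\|_A\ge\|Mu^0\|$. This proves (12).

**Step 6: The margin for pooled regressions.** Let $u=b_{S'}-\beta$, and let $\Sigma_0$ be the $X$-by-$X$ block of $\Omega_0$. By (4), both $(\Sigma_0+A/|\mathcal E|)u-v$ and $\Sigma_0u^0-v$ vanish on $S'$. The difference $u-u^0$ is supported on $S'$, and $\Sigma_0\succeq I/9$. Subtracting the two sets of equations gives

$$
\|u-u^0\|\le9\|Au\|\le C\|u\|_A .
$$

Consequently $\|u^0\|_A\le C\|u\|_A$, and (12) yields $\|u\|\le C\mu^{-1}\|u\|_A$. Finally,

$$
\max_eR_e(b_{S'})-\bar R(b_{S'})=\Big(1-\frac1{|\mathcal E|}\Big)\|u\|_A^2\ge c_1\mu^2\|u\|^2 .
$$

This is Condition 3 with $\kappa=c_1\mu^2$. ∎
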